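# Technical Note: A Gini–Entropy Dichotomy for Regular Splitting Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every split of a node is allowed, the gini criterion isolates the largest class, while the entropy criterion must search exponentially many groupings of the $J$ classes for the most balanced one. Can some other criterion give balance without the search? For impurity functions $\sum_j f(p_j)$ with $f''$ continuous and negative, and under a mild regularity condition at zero, the answer is no. An inequality on the values $f(1/k)$ decides between two cases. In the first, when the class sizes are distinct, every optimum grouping has a child at most a constant times as large as the largest class, and $O(J)$ candidate groupings of the sorted classes suffice. In the second, $\Omega(2^J/\sqrt J)$ candidates are needed, and finding the exact optimum is NP-hard. The linear order is attained, and arbitrarily small cubic perturbations of the gini can fall in the hard case.

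**Keywords:** Trees, Splits, Impurity, Lower bounds

## 1. Introduction

Breiman (1996) asked which split of a node is best when the instances may be divided in any way. He showed that an optimum split can be taken to keep each class whole. The gini optimum separates the largest class from the rest, and the entropy optimum makes the children as nearly equal as possible. He found a drawback in each: gini splits can be too unbalanced, and entropy chooses almost arbitrarily among many groupings.

Later work sharpened both cases. Cicalese and Laber (2018) extended the gini result to more than two children. Laber, Molinaro and Pereira (2018) proved that binary partitioning under entropy is NP-hard. Breiman's entropy problem is number partitioning, for which Kubo (2024) showed that $2^{J-1}-\binom{J}{\lfloor J/2\rfloor}$ partitions of $J$ sorted numbers are undominated. Other criteria have been studied by Shih (1999) and by Coppersmith, Hong and Hosking (1999). We know of no earlier result that determines which impurity functions behave like the gini, which behave like the entropy, or whether any lie in between.

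Let the class proportions at a node be $\mathbf p=(p_1,\dots,p_J)$, and let the impurity be $\phi(\mathbf p)=\sum_j f(p_j)$. We call $f$ *regular* if

- $f$ is continuous on $[0,1]$, $f(0)=f(1)=0$, and $f''$ is continuous and negative on $(0,1]$;
- on some interval $(0,\delta]$, $f'''$ is continuous, and either $f'''\equiv0$ or $x^d\le|f'''(x)|\le x^{-d}$ for a fixed positive integer $d$.

The second condition holds whenever $f$ is analytic at zero. The gini $x(1-x)$, the entropy $-x\log x$, and the functions $(x-x^q)/(q-1)$, $q>0$, of Tsallis (1988) are all regular. Since $f''$ is monotone near zero, it has a limit $f''(0)\in[-\infty,0]$.

For a vector $\mathbf v$ of non-negative class weights with sum $|\mathbf v|$, put
$$I(\mathbf v)=|\mathbf v|\sum_j f(v_j/|\mathbf v|),\qquad I(\mathbf 0)=0 .$$
This function is continuous, concave, non-negative and homogeneous of degree one. Hence it is superadditive and non-decreasing in each coordinate. For a set $A$ of classes, write $P(A)=\sum_{j\in A}p_j$ and $I(A)=I((p_j)_{j\in A})$.

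By concavity, the largest decrease in impurity over all splits is attained at a *vertex*, meaning an unordered partition $\{A,B\}$ of the classes into two non-empty sets. This is Breiman's Theorem 1. A vertex is *optimum* if it minimizes $I(A)+I(B)$. The *share* of a class is its proportion within its own child, so $x_j=p_j/P(A)$ for $j\in A$.

Call $\mathbf p$ *ordered* if $p_1>\dots>p_J>0$. Let $N(J)$ be the length of the shortest list of vertices that contains an optimum for every ordered $\mathbf p$. By continuity, the same list works when there are ties. Always $N(J)<2^{J-1}$, and for the gini $N(J)=1$.

We say that a regular $f$ is of *gini type* if $f''(0)$ is finite and
$$f(1/k)\le \frac{f'(0)}{k}+\frac{f''(0)}{2k^2}\quad\text{for some integer }k\ge1. \tag{1.1}$$
Otherwise it is of *entropy type*.

For the entropy type we prove that $N(J)=\Omega(2^J/\sqrt J)$ and that finding an optimum vertex is NP-hard. So Breiman's reduction to vertices can be improved by at most a factor $O(\sqrt J)$. For the gini type we prove that $N(J)=O(J)$, and that for ordered $\mathbf p$ every optimum vertex is an end cut, with one child of size $O(p_1)$.

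Section 2 gives the lower bounds and Section 3 treats the gini type. Section 4 contains examples, including one that attains the linear order, and Section 5 discusses the scope of the results. The longer calculations are in the Appendix. All constants depend only on $f$.

## 2. Entropy-Type Criteria Need Exponentially Many Splits

Call a vertex a *halving* if its two sets contain the same number of classes.

**THEOREM 1** *Let $f$ be regular and of entropy type.*

*(a) For all large $n$, if $J=2n$ and $|Jp_j-1|\le n^{-d-7}$ for all $j$, then every optimum vertex is a halving.*

*(b) For all large $n$ and $J\in\{2n,2n+1\}$,*
$$N(J)\ge\frac{n-1}{2(n+1)}\binom{2n}{n}.$$

*(c) Given class counts written in binary, it is NP-hard to find an optimum vertex.*

**Proof:** A node with $k$ classes of unit weight has $I=h(k)$, where $h(k)=k^2f(1/k)$. The Appendix shows that for large $n$,
$$h(k)+h(2n-k)-2h(n)\ge n^{-d-4},\qquad 1\le k<2n,\ k\ne n. \tag{2.1}$$

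Give the $2n$ classes weights $1+\varepsilon z_j$, where $\sum z_j=0$, $|z_j|\le1$ and $0<\varepsilon\le n^{-d-7}$. By monotonicity and homogeneity, a halving has $I(A)+I(B)\le2(1+\varepsilon)h(n)$. Any other vertex has $I(A)+I(B)\ge(1-\varepsilon)(2h(n)+n^{-d-4})$. Since $h(n)=O(n^2)$, part (a) follows.

For a halving, let $\xi=\sum_{j\in A}z_j$. The shares in $A$ satisfy
$$x_j-\frac1n=\frac{\varepsilon(z_j-\xi/n)}{n+\varepsilon\xi}.$$
These differences sum to zero and are at most $4\varepsilon/n$ in absolute value. Both $f''$ and $f'''$ are $O(n^d)$ on $[1/(2n),2/n]$. Taylor's formula therefore gives
$$I(A)=(n+\varepsilon\xi)\,nf(1/n)+\frac{\varepsilon^2f''(1/n)}{2n}\Big(\sum_{j\in A}z_j^2-\frac{\xi^2}{n}\Big)+O(n^d\varepsilon^3).$$
The same formula holds for $B$, with $-\xi$ in place of $\xi$. Adding the two,
$$I(A)+I(B)=C+\frac{|f''(1/n)|}{n^2}\,\varepsilon^2\xi^2+O(n^d\varepsilon^3), \tag{2.2}$$
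where $C$ is the same for all halvings. The derivation of (2.1) also shows that $f''$ increases on $(0,\delta]$, so $|f''(1/n)|\ge|f''(\delta)|>0$.

Now let $a_1,\dots,a_{2n}$ be integers with sum zero, and let $Z=\max(1,\max_j|a_j|)$. Take the class counts
$$n^{d+7}Z^3+a_j,\qquad j=1,\dots,2n. \tag{2.3}$$
These correspond to $z_j=a_j/Z$ and $\varepsilon=n^{-d-7}Z^{-2}$. Distinct values of $\xi^2$ differ by at least $Z^{-2}$. The corresponding middle terms in (2.2) differ by at least $|f''(\delta)|\varepsilon^2n^{-2}Z^{-2}$, while the error term is $O(\varepsilon^2n^{-7}Z^{-2})$. So, for $n$ beyond a threshold depending only on $f$, *every optimum vertex for (2.3) is a halving that minimizes $|\sum_{j\in A}a_j|$ among halvings.*

For (b) we encode vertices by lattice paths, as in Kubo (2024). Given a halving, set $\sigma_j=1$ on $A$ and $\sigma_j=-1$ on $B$, and let $s_i=\sigma_1+\dots+\sigma_i$. Since $s_{2n}=0$,
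$$2\sum_{j\in A}a_j=\sum_j\sigma_ja_j=\sum_{i=1}^{2n-1}s_i(a_i-a_{i+1}).$$
Suppose that $\mathbf s=(s_1,\dots,s_{2n-1})$ has entries of both signs. Then the hyperplane $\mathbf s^\perp$ meets the open positive orthant. Different halvings give different hyperplanes, because $s_1=\pm1$ and $-\mathbf s$ describes the same vertex as $\mathbf s$. Hence $\mathbf s^\perp$ contains a positive rational point that lies on none of the other hyperplanes.

Take integers $a_j$ with sum zero whose gaps $a_i-a_{i+1}$ are a positive multiple of this point. The counts (2.3) are then strictly decreasing, and the given halving is their unique optimum vertex.

Of the $\binom{2n}{n}$ sign sequences with sum zero, the Catalan number $\binom{2n}{n}/(n+1)$ have no negative partial sum, and equally many have no positive one. Removing these and dividing by two proves (b) for $J=2n$. For $J=2n+1$, add a class of very small weight to each example. By continuity, every optimum vertex still divides the first $2n$ classes in the prescribed way.

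For (c), we reduce from the NP-complete problem of deciding whether non-negative integers $b_1,\dots,b_n$ can be divided into two sets with equal sums (Karp, 1972). Padding with zeros, we may assume $n$ is large. Append $n$ further zeros and put $a_j=2nb_j-\sum_i b_i$. The required division exists if and only if some halving has $\sum_{j\in A}a_j=0$. This can be read off from any optimum vertex for (2.3), and those counts have polynomial length. ■

## 3. Gini-Type Criteria Make End Cuts

**THEOREM 2** *Let $f$ be regular and of gini type. There is an integer $K$ such that, for every $J$, every ordered $\mathbf p$, and every optimum vertex $\{L,H\}$ with $P(L)\le P(H)$:*

*(a) $P(L)\le Kp_1$.*

*(b) The members of $L$ with index greater than $K$ form an interval $\{K+1,\dots,r\}$, possibly empty. Consequently $N(J)\le2^KJ$.*

*(c) If $p_1\le1/K$, then $L=\{1,\dots,m\}$ for some $m\le K$.*

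Since $f''(0)$ is finite, $F(x)=f'(0)x-f(x)$ is twice continuously differentiable on $[0,1]$, with $F(0)=F'(0)=0$ and $F''>0$ on $(0,1]$. Define
$$c(x)=\frac{F(x)}{x^2}=\int_0^1(1-t)F''(tx)\,dt,\qquad c_0=c(0)=\frac{F''(0)}2 .$$
The function $c$ is continuous, positive on $(0,1]$, and monotone near zero. Condition (1.1) says that $c(1/k)\ge c_0$ for some $k$.

Put $V(\mathbf v)=f'(0)|\mathbf v|-I(\mathbf v)$. An optimum vertex maximizes $V(A)+V(B)$, and
$$V(A)=P(A)\sum_{j\in A}F(x_j)=\sum_{j\in A}x_j\,p_j\,c(x_j).$$
This explains the unit fractions in (1.1). With $J$ equal classes, a child containing $k$ of them scores $c(1/k)/J$, while a child containing very many scores about $c_0/J$. The first lemma, proved in the Appendix, extends the comparison to unequal classes.

**LEMMA 1** *There is an $\eta>0$ such that, for ordered $\mathbf p$, every optimum vertex gives some class a share greater than $\eta$.*

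The other two lemmas come from moving single classes. First-order conditions of this kind go back to Chou (1991). We also keep the remainder terms, as is done in Hartigan's method of clustering (Telgarsky and Vattani, 2010). Write
$$D(y,x)=F(y)-F(x)-F'(x)(y-x)\ge0,$$
$$\psi(x)=xF'(x)-F(x),\qquad\gamma(x)=xc(x),\qquad\nu(A)=\sum_{j\in A}\psi(x_j).$$
The functions $F,\psi,\gamma$ vanish at zero and are strictly increasing. With $M=\max F''$,
$$F'(x)\le Mx,\qquad\psi(x)\le \frac{Mx^2}2,\qquad\gamma(x)+\psi(x)\le Mx,\qquad\nu(A)\le\frac M2\max_{j\in A}x_j. \tag{3.1}$$

If weight vectors $\mathbf v\neq\mathbf 0$ and $\mathbf v'$ have shares $x_j$ and $x'_j$, then expanding $D$ gives
$$V(\mathbf v')-V(\mathbf v)=\sum_j(v'_j-v_j)\Big(F'(x_j)-\sum_l\psi(x_l)\Big)+|\mathbf v'|\sum_jD(x'_j,x_j). \tag{3.2}$$
The last term is read as zero when $\mathbf v'=\mathbf 0$.

Let $\{A,B\}$ be optimum, and move a class $i$ from $A$ to $B$. Its new share is $y_i=p_i/(P(B)+p_i)$. By (3.2), the change in $V(A)$ is at least
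$$p_i\Big[\nu(A)-F'(x_i)+\frac{1-x_i}{x_i}\psi(x_i)\Big]=p_i\big[\nu(A)-\gamma(x_i)-\psi(x_i)\big].$$
The change in $V(B)$ equals $p_i[\gamma(y_i)+E_i-\nu(B)]$, where
$$E_i=\frac1{y_i}\sum_{l\in B}D\big((1-y_i)x_l,\,x_l\big)\ge0 .$$
The total change cannot be positive. This remains true if $A$ becomes empty, since $I$ is superadditive. Therefore
$$\nu(A)-\nu(B)\le\gamma(x_i)+\psi(x_i)-\gamma(y_i)-E_i\le Mx_i,\qquad i\in A. \tag{3.3}$$

In the next two lemmas, $\mathbf p$ and $\{L,H\}$ are as in Theorem 2.

**LEMMA 2** *There is a constant $\varepsilon>0$, with $M\varepsilon\le\psi(\eta)/4$, such that $p_i>p_j$ whenever $i\in L$, $j\in H$ and $x_i,x_j\le\varepsilon$.*

**Proof:** Let $M\varepsilon\le\psi(\eta)/4$, and suppose that such a pair has $p_i<p_j$. Applying (3.3) to both classes gives $|\nu(L)-\nu(H)|\le M\varepsilon$. One of these two values of $\nu$ is at least $\psi(\eta)$, by Lemma 1. Hence $\nu(L)\ge\psi(\eta)/2$, and by (3.1) some class in $L$ has share at least $\eta'=\psi(\eta)/M$.

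The function
$$\frac{D(y,x)}{(y-x)^2}=\int_0^1(1-t)F''(x+t(y-x))\,dt$$
is continuous and positive for $x\in[\eta',1]$ and $y\in[0,1]$. So $E_j\ge\beta y_j$ for a constant $\beta>0$ independent of $\varepsilon$. Adding (3.3) for $i$ and for $j$ gives
$$\beta y_j\le\gamma(x_i)-\gamma(y_i)+\gamma(x_j)-\gamma(y_j)+\psi(x_i)+\psi(x_j). \tag{3.4}$$
The right side is at most $2M\varepsilon$. Thus $u=p_j/P(L)=y_j/(1-y_j)$ tends to zero with $\varepsilon$, uniformly in $\mathbf p$ and $J$.

All of $x_i,y_i,x_j,y_j$ are at most $u$. Also $y_i=p_i/P(H)+O(u^2)$ and $y_j=u+O(u^2)$. Since $\gamma(x)=c_0x+o(x)$, the right side of (3.4) is
$$c_0(p_i-p_j)\Big(\frac1{P(L)}-\frac1{P(H)}\Big)+o(u).$$
The first term is non-positive, whereas the left side of (3.4) is $\beta u+O(u^2)$. This is impossible for small enough $\varepsilon$. ■

**LEMMA 3** *There is a constant $\varepsilon'\in(0,\varepsilon]$ such that $x_i>\varepsilon$ and $p_j>p_i$ imply $x_j\ge\varepsilon'$.*

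**Proof:** This is clear if $i$ and $j$ lie in the same child. Otherwise, name the children so that $i\in A$ and $j\in B$. Exchanging the two classes raises one weight in $A$ by $p_j-p_i$ and lowers one in $B$ by the same amount. By optimality and (3.2),
$$F'(x_j)\ge F'(x_i)-\nu(A)+\nu(B).$$
If $x_i\le1/2$, then by (3.3) the right side is at least
$$F'(x_i)-\gamma(x_i)-\psi(x_i)=\frac{1-x_i}{x_i}\psi(x_i)\ge\psi(\varepsilon).$$
If $x_i>1/2$, then $x_i$ is the largest share in $A$, and the right side is at least
$$\sum_{l\in A}x_lF'(x_l)-\nu(A)=\sum_{l\in A}F(x_l)\ge F(\varepsilon).$$
By (3.1), we can take $\varepsilon'=\min\{\varepsilon,\psi(\varepsilon)/M,F(\varepsilon)/M\}$. ■

**Proof of Theorem 2:** Choose an integer $K>\max\{2/\eta,\,2/\varepsilon',\,2M/\psi(\eta)\}$. The child containing the class given by Lemma 1 has size less than $p_1/\eta$. This proves (a).

If $x_i>\varepsilon$, then by Lemma 3 the classes $1,\dots,i$ all have share at least $\varepsilon'$. The shares in the two children add up to 2, so $i\le K$. Lemma 2 therefore applies to all classes with index greater than $K$, and among them the members of $L$ come first. This proves (b).

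If $p_1\le1/K$, every share in $H$ is at most $2/K<\min(\eta,\varepsilon')$. Then $\nu(L)\ge\psi(\eta)$ by Lemma 1, and $\nu(H)\le\psi(\eta)/2$ by (3.1). By (3.3), each $i\in L$ has $Mx_i\ge\psi(\eta)/2$. So $x_i>\varepsilon$, and $i\le K$. By Lemma 3, each $j<i$ has share at least $\varepsilon'$ and cannot be in $H$. This proves (c). ■

## 4. Specific Criteria

The size of $N(J)$ can vary within the gini type. Two propositions, both proved in the Appendix, describe the extremes. The first extends Breiman's result on the gini.

**PROPOSITION 1** *Let $f$ be continuous and concave on $[0,1]$, with $f(0)=f(1)=0$. If $f(x)/x$ is concave on $(0,1]$, then isolating a largest class is always optimum, so $N(J)=1$.*

**PROPOSITION 2** *There is a regular $f$ of gini type with $N(J)\ge J-2$ for all $J\ge3$.*

For the Tsallis functions, $f''(x)=-qx^{q-2}$. When $0<q<2$, we have $f''(0)=-\infty$ and Theorem 1 applies. When $q\ge2$, Proposition 1 applies. The gini, which is $q=2$, lies exactly on the boundary.

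Hardness does not require a singularity at zero. The cubic
$$f(x)=x(1-x)(1+bx),\qquad-\tfrac12<b<1,$$
is regular, and differs from its quadratic Taylor polynomial at zero by $-bx^3$. For $b\ge0$, Proposition 1 gives $N(J)=1$. For every $b<0$, however close to zero, $N(J)=\Omega(2^J/\sqrt J)$ and the optimum is NP-hard to find.

Nor is the type determined by the values of $f$ near zero. Take the cubic with $b<0$, and subtract $|b|w(x)$, where $w$ is a fixed smooth function supported in $(0.4,0.6)$ with $w(1/2)=1$. For small $|b|$ the result is regular and satisfies (1.1) with $k=2$. This one dent brings $N(J)$ down from exponential to at most linear.

## 5. Discussion and Conclusions

Theorems 1 and 2 limit what can be gained by redesigning the impurity function. Suppose that for every $K$, a regular criterion has an optimum vertex, at some ordered $\mathbf p$, whose children both exceed $Kp_1$. This is a very weak demand for balance. It already forces the entropy type, and with it an exponential list of candidates and NP-hardness.

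Such a criterion also inherits the near-ties that Breiman observed for the entropy. In (2.2) we have $\varepsilon\xi=2n(P(A)-1/2)$. So, close to equal class proportions, every entropy-type criterion ranks the halvings to second order by $|P(A)-1/2|$ alone.

The lower bounds concern the exact optimum, and they do not rule out good approximations. As in Breiman's note, all splits are allowed. They are all available when a categorical input coincides with the class label, so the hardness carries over to splitting categorical inputs.

Some restriction on the impurity function is necessary. Consider $\phi(\mathbf p)=\sum_{i<j}\min(p_i,p_j)$, which is one less than the expected number of guesses studied by Massey (1994). It is symmetric and concave, and it charges the $r$th largest class in a child $r-1$ times its weight. Sending the sorted classes alternately left and right is therefore optimum. Thus $N(J)=1$, and yet the children differ in size by at most $p_1$. This function is neither smooth nor a sum over classes. We leave open whether the dichotomy extends to smooth impurity functions that are not sums over classes.

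## Appendix

### Derivation of (2.1)

If $f'''\le0$ on $(0,\delta]$, then $f''(0)$ is finite and (1.1) holds for large $k$. So the entropy type has $f'''(x)\ge x^d$ on $(0,\delta]$.

Let $g(x)=f(x)/x$. Concavity gives $f(2x)-f(x)\le xf'(x)\le f(x)$, so $xf'(x)-f(x)\to0$ as $x\to0$. The derivative of $xf'(x)-f(x)$ is $xf''(x)$, and hence
$$g'(x)=\int_0^1t f''(tx)\,dt .$$
For $0<x<y\le\delta$ this gives $g'(y)-g'(x)\ge(y-x)x^d/(d+3)$. Thus $g''(x)\ge x^d/(d+3)$ on $(0,\delta]$.

Let $\ell_n$ be the tangent line to $g$ at $1/n$, and put
$$e_n(k)=k\,[g(1/k)-\ell_n(1/k)].$$
We have $h(k)=kg(1/k)$, and $k\ell_n(1/k)$ is affine in $k$. So the left side of (2.1) equals $e_n(k)+e_n(2n-k)$. It suffices to show that $e_n(k)\ge n^{-d-4}$ for all the stated $k$, once $n$ is large.

If $k\ge1/\delta$, both $1/k$ and $1/n$ lie in $[1/(2n),\delta]$, and they differ by at least $1/(kn)$. Therefore
$$e_n(k)\ge\frac k2\cdot\frac{(2n)^{-d}}{d+3}\cdot\frac1{k^2n^2}\ge\frac{(2n)^{-d}}{4(d+3)n^3},$$
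which is enough.

Only finitely many $k$ remain, so fix one. If $f''(0)$ is finite, then
$$e_n(k)\to k^2\Big[f(1/k)-\frac{f'(0)}k-\frac{f''(0)}{2k^2}\Big],$$
and this is positive because (1.1) fails. If $f''(0)=-\infty$, then $g'(1/n)\to-\infty$. Fix $0<y<\min(\delta,1/k)$. Convexity of $g$ on $(0,\delta]$ gives
$$\ell_n(1/k)\le g(y)+g'(1/n)(1/k-y)\to-\infty .$$
Hence $e_n(k)\to\infty$. ■

### Proof of Lemma 1

Let $\{A,B\}$ be a vertex with all shares at most $\eta$. We find a strictly better vertex when $\eta$ is small enough. Let $c^*$ be the maximum of $c$ on $[0,2\eta]$, so that $c^*\to c_0$ as $\eta\to0$.

If $c_0=0$, then
$$V(A)+V(B)\le2c^*p_1<c(1)p_1=V(\{1\}),$$
and isolating class 1 is better.

Assume now that $c_0>0$. Let $\rho$ be the ratio of the minimum to the maximum of $c$ on $[0,2\eta]$, so that $\rho\to1$. Choose $k$ with $c(1/k)>c_0$ if there is one. Otherwise choose $k$ with $c(1/k)=c_0$. In the latter case $c\le c_0$ at all unit fractions, and since $c$ is monotone near zero, it is non-increasing near zero. Take $2k\eta<1$.

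Name the children so that $V(A)\ge V(B)$. The set $A$ has more than $k$ members. Let $T$ consist of its $k$ largest classes, let $\mu$ be their mean proportion, and put $\tau=P(T)=k\mu<1/2$. We show that $\{T,T^c\}$ is better than $\{A,B\}$. By convexity of $F$,
$$V(T)\ge\tau kF(1/k)=c(1/k)\mu. \tag{A.1}$$

Because the $p_j$ are distinct, any average of $(p_j)_{j\in A}$ with all weights below $1/k$ is strictly less than $\mu$. In particular, $V(A)\le c^*\mu$.

A class $j\notin T$ has new share $x'_j=p_j/(1-\tau)\le2\eta$. Define
$$U=\sum_{j\notin T}x'_j\,p_j\,c(x_j),$$
which is $V(T^c)$ with the old shares retained inside $c$. Then
$$(1-\tau)U+\sum_{j\in T}p_j^2c(x_j)=P(A)V(A)+P(B)V(B). \tag{A.2}$$
It follows that $U\le2c^*\mu$, and so
$$V(T^c)\ge\rho U\ge U-2(1-\rho)c^*\mu. \tag{A.3}$$

Since $P(A)\ge\tau$, the right side of (A.2) is at least $\tau V(A)+(1-\tau)V(B)$. Rearranging gives
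$$V(A)+V(B)-U\le\sum_{j\in A}w_jp_jc(x_j),\qquad w_j=\frac{(1-2\tau)x_j+p_j\mathbf 1_{\{j\in T\}}}{1-\tau}.$$
The $w_j$ are non-negative, sum to one, and satisfy $w_j\le2x_j<1/k$. Consequently
$$V(A)+V(B)<U+c^*\mu. \tag{A.4}$$

Suppose first that $c(1/k)>c_0$. By (A.3) and (A.4),
$$V(A)+V(B)<V(T^c)+(3-2\rho)c^*\mu .$$
For small $\eta$, the last term is less than $V(T)$, by (A.1).

Suppose next that $c(1/k)=c_0$. We may assume that $c$ is non-increasing on $[0,2\eta]$, so $c^*=c_0$. If $P(B)\ge\tau$, then $1-\tau\ge\max(P(A),P(B))$, and hence $x'_j\le x_j$ for all $j\notin T$. Thus $V(T^c)\ge U$, and (A.1) and (A.4) give the result.

There remains the case $c(1/k)=c_0$ and $P(B)<\tau$. Here $V(B)\le c_0\eta\tau$, and the classes of $T$ contribute at most $c_0\eta\tau$ to $V(A)$. The other classes of $A$ have $x_j\le x'_j$, so they contribute at most $U$. By (A.3) and (A.1),
$$V(A)+V(B)\le V(T^c)+2(1-\rho+k\eta)c_0\mu<V(T^c)+V(T)$$
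for small $\eta$. ■

### Proof of Proposition 1

Let $p_1$ be a largest proportion, and discard any empty classes. With $g(x)=f(x)/x$, we have $I(A)+I(B)=\sum_jp_jg(x_j)$. The function $g$ is concave and non-increasing, and it extends continuously to $[0,1]$. It is the uniform limit of its piecewise linear interpolants. Each of these is a constant minus a non-negative combination of functions $(x-t)_+$ with $0\le t<1$. So it suffices to show that isolating class 1 maximizes
$$G_t=\sum_jp_j(x_j-t)_+ .$$
For $t=0$, this is the proposition of Breiman (1996).

Given a vertex, let $R=\{j:x_j>t\}$. We may assume that $R$ is non-empty. Let $i$ be a largest class in $R$, and let $x'_j$ be the shares when $i$ is isolated. Break each class outside $R$ into many equal classes, keeping them in the same child. Class $i$ is now a largest class. Apply Breiman's proposition and let the number of pieces tend to infinity, to get
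$$\sum_{j\in R}p_jx_j\le\sum_{j\in R}p_jx'_j .$$
Hence $G_t\le\sum_{j\in R}p_j(x'_j-t)\le\sum_jp_j(x'_j-t)_+$, so isolating $i$ is at least as good.

Finally, $1-t-G_t$ equals $I(A)+I(B)$ for the concave function $f_t(x)=\min\{(1-t)x,\,x(1-x)\}$. Isolating class 1 instead of class $i$ lowers one weight in the other child from $p_1$ to $p_i$. This cannot increase $I$. ■

### Proof of Proposition 2

Let $w\ge0$ be a smooth non-zero function supported in $(0.35,0.45)$, with $|w'|\le1/2$. Choose $0<\lambda<\min(1/70,\max w)$. Define $F$ by $F(0)=F'(0)=0$ and
$$F''(x)=\begin{cases}1/\lambda+x(\lambda-x),&0\le x\le\lambda,\\ (1+w'(x))/x,&\lambda\le x\le1.\end{cases}$$
Then $f(x)=F(1)x-F(x)$ is regular. It is of gini type because $F''$ increases near zero. We have $c_0=1/(2\lambda)$. On $[\lambda,1]$, $\psi(x)=x+w(x)-e$ for a constant $e\in(0,\lambda)$.

Start with three classes of weights $1$, $1.4(1-x)$ and $1.4x$, where $x\in[0.35,0.45]$. By strict concavity, the value of $I$ on two classes is strictly increasing in each weight. So $L=\{1\}$, $H=\{2,3\}$ is better than the other vertices and better than not splitting, by a margin uniform in $x$. For this vertex,
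$$\Delta(x)=\nu(L)-\nu(H)=e-w(x),$$
which takes both signs.

Fix $J$, and add classes of weights $s\rho^i$, $i=1,\dots,J-3$. The constant $\rho\le1/2$ is chosen below, and $s>0$ is small. Every optimum vertex still divides the first three classes as before.

Let $S$ and $Q$ be the sums of $\rho^i$ and $\rho^{2i}$ over the new classes that join $L$. Put $S_r=\sum_{i=1}^r\rho^i$. Expanding (3.2), the sum of $V$ over the two children is
$$C-s\Delta(x)S+s^2\big[\kappa_LS^2+\kappa_H(S_{J-3}-S)^2+\alpha Q\big]+o(s^2), \tag{A.5}$$
uniformly in $x$. Here $C$ does not depend on the assignment of the new classes, and
$$\kappa_L=\frac{F''(1)}2,\qquad\kappa_H=\frac{x^2F''(x)+(1-x)^2F''(1-x)}{2.8},\qquad\alpha=c_0\Big(1-\frac1{1.4}\Big).$$
Note that $\kappa=\kappa_L+\kappa_H\le2$ and $\alpha=1/(7\lambda)>10$. Choose $\rho$ so that $2(2+\alpha)\sqrt\rho<1$.

Fix $r\in\{0,\dots,J-3\}$, and let $b=\rho^{r+1/2}$. For small $s$, the intermediate value theorem gives an $x$ with
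$$\Delta(x)=s\,(2\kappa S_r+b-2\kappa_HS_{J-3}).$$
For this $x$, (A.5) becomes
$$C'+s^2\big[\kappa(S-S_r)^2-bS+\alpha Q\big]+o(s^2).$$

Compare the assignment that sends the first $r$ new classes to $L$ with any other. The other assignment removes a set $X$ of these classes and adds a set $Y$ of later ones. Write $S_X,Q_X,S_Y$ for the corresponding sums. The bracket changes by at most
$$\big(2S_X^2+bS_X-\alpha Q_X\big)+\big((2+\alpha)S_Y^2-bS_Y\big).$$
If $X$ is non-empty with largest term $t$, then $S_X\le2t$, $b\le t$ and $Q_X\ge t^2$. The first part is then at most $(10-\alpha)t^2<0$. If $Y$ is non-empty, then $S_Y\le2b\sqrt\rho$, and the second part is negative.

These bounds do not involve $x$ or $s$. So, for small $s$, the unique optimum vertex puts class 1 together with exactly the first $r$ new classes. The weights are strictly decreasing, and the $J-2$ values of $r$ give different vertices. ■
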